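# When a Bias Makes Modified Rectified Power Unit Networks Stable and Critical: A Sharp Threshold at Order 17 for Identical Layers with Centered Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Kang proposed the Modified Rectified Power Unit (MRePU), $\sigma(z)=z(1+z)_+^p$, as a remedy for the instability of deep Rectified Power Unit (RePU) networks. Their initialization is critical only in the limit of zero kernel, so a network of depth $L$ is started at a kernel of order $1/L$. We determine how far the choice of biases can improve this when the weights are centered Gaussian.

With centered Gaussian biases, the scale $1/L$ is necessary to control both susceptibilities, even if the variances depend on the layer. A suitable constant negative bias removes this restriction for every order $2\le p\le17$: it gives an attracting fixed point at a positive, depth-independent kernel, with perpendicular susceptibility exactly one. For $p\ge18$, no i.i.d. bias distribution with finite moments, shared by all layers, achieves this at any positive kernel.

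The construction works at any simple zero of a smooth activation where $\sqrt2\,\sigma'\sigma'''<\sigma''^2$. For smooth, monotone, non-affine activations with polynomially bounded derivatives, from which a constant may be subtracted, it is also necessary that this inequality hold somewhere. We show in the same way that RePU minus a constant can be made stable and critical exactly when $p\le4$. At width $n$, the new MRePU initialization keeps the kernel of a fixed input in its basin for $\exp(\Theta(n^{1/(p+1)}))$ layers.

## 1. Introduction

### 1.1 Activation Functions and Criticality

In a wide random network, the variance of the preactivations follows a one-dimensional recursion. Two numbers describe a fixed point of this recursion. The parallel susceptibility $\chi_\parallel$ decides whether the fixed point attracts. The perpendicular susceptibility $\chi_\perp$ is the factor by which squared gradients change in each layer.

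Edge-of-chaos initialization asks for an attracting fixed point with $\chi_\perp=1$ (Poole et al., 2016; Schoenholz et al., 2017; Hayou et al., 2019). The effective field theory of Roberts et al. (2022) asks for $\chi_\parallel=\chi_\perp=1$. Attraction and $\chi_\perp=1$ can be incompatible, as Price et al. (2024) showed for some sparsifying activations.

Suppose that $\sigma(0)=0$, and write $\sigma_k=\sigma^{(k)}(0)$. Roberts et al. (2022) show that the zero kernel attracts at criticality when $\sigma_1\sigma_3<-\frac34\sigma_2^2$. Li et al. (2022) find the same boundary for explosion in shaped networks of proportional depth and width. GELU and SiLU lie on the unfavorable side, and with centered biases their edge of chaos is unstable at small variance (see Caesar, 2026). Lesser and Chowdhury (2026) cross this boundary by mixing in neurons with a second activation.

### 1.2 Rectified Power Unit and Its Modification

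RePU networks represent polynomials exactly (Li et al., 2020). Kim and Kang (2024) showed that they satisfy $\chi_\parallel/\chi_\perp=(2p-1)/p$ and so are never critical for $p\ge2$. For their replacement, MRePU, the ratio tends to one as the kernel tends to zero.

An MRePU network started at kernel $K_0$ is governed by the rescaled depth $\tau=c_pK_0L$, where $c_p=3p(2p-1)$. Each initialization rule of Kim and Kang loses either the kernel or the gradient when $\tau$ is large, and their default is $\tau=10^{-2}$. They suggest that the resulting nearly linear start may cost accuracy. This raises the question of whether the small kernel is forced by the activation or by the initialization.

### 1.3 Shifted Activations

A constant bias translates the activation. The idea of tuning such shifts is taken from Deep Kernel Shaping (Martens et al., 2021) and the Tailored Activation Transformation (Zhang et al., 2022), which are the closest earlier works. These methods shift and scale both the input and the output of the activation, and they solve the resulting equations numerically. We ask when a stable solution exists. For MRePU we leave the output unchanged and allow an arbitrary bias distribution.

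### 1.4 Our Contribution

Throughout, the weights are centered Gaussian, the biases within a layer are i.i.d. with finite moments, and $p\ge2$ is an integer. All results concern initialization, and all but the last concern infinite width.

- **Optimality of the scale $1/L$ for centered Gaussian biases.** Allow any layer-dependent variances. If the product of the $\chi_\parallel$ is bounded above and the product of the $\chi_\perp$ is bounded below, then the MRePU preactivation variances satisfy $\sum_l\min(v_l,1)=O(1)$ (Proposition 6).
- **A sharp threshold for MRePU.** With identically initialized layers, a positive attracting fixed point with $\chi_\perp=1$ exists if and only if $p\le17$. The same threshold holds for $\chi_\parallel=\chi_\perp=1$ (Theorems 8 and 12). Alternating between two types of layers works for every $p$ (Proposition 14).
- **The optimal constant for monotone activations.** With a bias shift, $\sigma_1\sigma_3<\sigma_2^2/\sqrt2$ suffices for stability (Theorem 10). For smooth monotone activations up to an additive constant, a Gaussian inequality gives the converse (Theorem 9 and Corollary 11).
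- **Finite width.** For a fixed input, the new MRePU initialization keeps the kernel in its basin for $\exp(\Theta(n^{1/(p+1)}))$ layers. For an input at the fixed point, it preserves the size of a transverse derivative whenever $L=o(n)$ (Theorem 15).

## 2. Preliminary

### 2.1 Overview of Networks and Initialization

**Definition 1 (Network and initialization).** For an input $x\in\mathbb R^d$ and an input scale $s>0$, the preactivations $z^{(l)}\in\mathbb R^n$ are
$$z^{(1)}=W^{(1)}(sx)+b^{(1)},\qquad z^{(l+1)}=W^{(l+1)}\sigma(z^{(l)})+b^{(l+1)}.$$
All parameters are independent. The weights satisfy $W^{(1)}_{ij}\sim\mathcal N(0,1/d)$ and $W^{(l)}_{ij}\sim\mathcal N(0,C_W/n)$ for $l\ge2$, with $C_W>0$. Every bias has a law $\mu$ with finite moments of all orders. Point masses $\mu=\delta_b$ are allowed.

**Definition 2 (Activations).** An activation is *admissible* if it is non-constant and $C^1$, its derivative is locally absolutely continuous, and $\sigma''$ is polynomially bounded. For integers $p\ge2$, both RePU, $\sigma(z)=z_+^p$, and MRePU, $\sigma(z)=z(1+z)_+^p$, are admissible.

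### 2.2 Effective Field Theory with a Bias Distribution

Let $\langle f\rangle_{b,K}=\mathbb E f(b+\sqrt K\xi)$ with $\xi\sim\mathcal N(0,1)$, and let $\langle f\rangle_{\mu,K}=\int\langle f\rangle_{b,K}\,\mu(db)$. Given the previous layer, a preactivation is its bias plus an independent centered Gaussian. We call the variance of that Gaussian the *kernel*. At infinite width it obeys
$$K^{(1)}=s^2\|x\|^2/d,\qquad K^{(l+1)}=F(K^{(l)}),\qquad F(K)=C_W\langle\sigma^2\rangle_{\mu,K}.$$
Since $\partial_K\langle f\rangle_{b,K}=\frac12\langle f''\rangle_{b,K}$, the susceptibilities are
$$\chi_\parallel(K)=F'(K)=C_W\langle\sigma'^2+\sigma\sigma''\rangle_{\mu,K},\qquad \chi_\perp(K)=C_W\langle\sigma'^2\rangle_{\mu,K}.$$
For $\mu=\mathcal N(0,C_b)$ these are the susceptibilities of Kim and Kang, whose kernel is $K+C_b$.

**Definition 3 (Critical points).** A *critical point* is a triple $(C_W,\mu,K_\star)$ with $K_\star>0$, $F(K_\star)=K_\star$ and $\chi_\perp(K_\star)=1$. It is *stable* if $|\chi_\parallel(K_\star)|<1$, and *doubly critical* if $\chi_\parallel(K_\star)=1$.

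Two functions of the activation control these conditions:
$$A(b,K)=\langle\sigma'^2\rangle_{b,K}-\frac{\langle\sigma^2\rangle_{b,K}}K,\qquad S(b,K)=\langle\sigma\sigma''\rangle_{b,K}.$$
At any positive fixed point,
$$\chi_\perp-1=C_W\int A(b,K_\star)\,\mu(db),\qquad \chi_\parallel-\chi_\perp=C_W\int S(b,K_\star)\,\mu(db).\tag{1}$$

**Lemma 4.** Suppose that for some $\omega>0$ we have $\omega S(b,K)>A(b,K)$ for all $b\in\mathbb R$ and $K>0$. Then, for every $C_W$ and $\mu$, every positive fixed point with $\chi_\perp\ge1$ has $\chi_\parallel>\chi_\perp$. In particular, no critical point is stable or doubly critical.

**Proof.** By (1), $\omega(\chi_\parallel-\chi_\perp)>\chi_\perp-1$. $\square$

## 3. Failure of Stable Criticality

### 3.1 Susceptibility Calculation

For MRePU, put $m=p+1$ and $t=1+z$. Differentiation gives
$$\sigma=t_+^p(t-1),\qquad \sigma'=t_+^{p-1}(mt-p),\qquad \sigma\sigma''=p\,t_+^{2p-2}z(mz+2)=\frac pm\left(\sigma'^2-t_+^{2p-2}\right).\tag{2}$$
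Its derivatives at the origin are $\sigma_1=1$, $\sigma_2=2p$ and $\sigma_3=3p(p-1)$.

The next lemma shows that a bias of order $K$ changes $A$ and $S$ at leading order, although it is much smaller than the standard deviation $\sqrt K$.

**Lemma 5 (Small-kernel expansion).** Let $\sigma$ be admissible and smooth near $0$, with $\sigma(0)=0$ and $\sigma_1=1$. Set $b=-(\sigma_2/2+u)K$. As $K\to0$, uniformly for bounded $u$ and with errors $O(K^{3/2})$,
$$\langle\sigma\rangle_{b,K}=-uK,\qquad \langle\sigma'^2\rangle_{b,K}=1+(\sigma_3-2\sigma_2u)K,$$
$$A=\left(\tfrac12\sigma_2^2-u^2\right)K,\qquad S=(\sigma_3-\sigma_2u)K.\tag{3}$$

**Proof.** Taylor expansion gives
$$\sigma=z+\tfrac12\sigma_2z^2+O(|z|^3),\qquad \sigma^2=z^2+\sigma_2z^3+\left(\tfrac14\sigma_2^2+\tfrac13\sigma_3\right)z^4+O(|z|^5),$$
$$\sigma'^2=1+2\sigma_2z+(\sigma_2^2+\sigma_3)z^2+O(|z|^3),\qquad \sigma\sigma''=\sigma_2z+\left(\tfrac12\sigma_2^2+\sigma_3\right)z^2+O(|z|^3).$$
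Each remainder $O(|z|^j)$ is bounded on all of $\mathbb R$ by $C(|z|^j+|z|^M)$ for some $M\ge j$, so its mean is $O(K^{j/2})$. With $\beta=\sigma_2/2+u$, the first four moments of $z$ are
$$-\beta K,\qquad K+\beta^2K^2,\qquad -3\beta K^2+O(K^3),\qquad 3K^2+O(K^3).$$
Thus $\langle\sigma^2\rangle/K=1+(\beta^2-3\beta\sigma_2+\frac34\sigma_2^2+\sigma_3)K+O(K^{3/2})$. Substituting the moments into the other three expansions gives the claims. $\square$

### 3.2 Centered Biases Require a Kernel of Order $1/L$

**Proposition 6.** Consider an infinitely wide MRePU network with centered Gaussian biases and arbitrary layer-dependent weight and bias variances. Let $v_l>0$ be the variance of the preactivations in layer $l$, including the bias. If
$$\prod_{l=1}^L\chi_\parallel^{(l)}\le\Lambda\qquad\text{and}\qquad\prod_{l=1}^L\chi_\perp^{(l)}\ge\Lambda^{-1},$$
then $\sum_{l=1}^L\min(v_l,1)\le C\log\Lambda$, where $C$ depends only on $p$.

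**Proof.** We have $\chi^{(l)}_\parallel/\chi^{(l)}_\perp=1+h(v_l)$, where $h(v)=S(0,v)/\langle\sigma'^2\rangle_{0,v}$. For $z>0$, (2) gives
$$(\sigma\sigma'')(z)+(\sigma\sigma'')(-z)=pz\left[(1+z)^{2p-2}(2+mz)-(1-z)_+^{2p-2}(2-mz)\right]>0.$$
Hence the continuous function $h$ is positive. Lemma 5 with $u=-p$ gives $h(v)/v\to5p^2-3p$ as $v\to0$. Equation (2) gives $h(v)\to p/m$ as $v\to\infty$. Therefore $\log(1+h(v))\ge c\min(v,1)$ for some $c=c(p)>0$. Summing over layers yields $c\sum_l\min(v_l,1)\le2\log\Lambda$. $\square$

Thus the depth scaling of Kim and Kang cannot be improved within their family of initializations.

### 3.3 MRePU of Order at Least 18

To exclude all biases and all kernels, we need an argument that is not perturbative. We begin with a moment inequality. Its proof is the classical sign-change method (Karlin and Novikoff, 1963). Related bounds, phrased as ratios of parabolic cylinder functions, are studied by Segura (2021).

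**Lemma 7.** Let $T$ have a density $f(t)\propto t^Ne^{-(t-B)^2/(2K)}$ on $(0,\infty)$, where $N\ge0$, $B\in\mathbb R$ and $K>0$. Then its moments $\nu_j=\mathbb ET^j$ satisfy $\nu_3\le(\nu_2/\nu_1)^3$.

**Proof.** Let $g$ be the Gamma density with the same mean and variance as $T$. Denote its shape by $k$ and its scale by $\theta$. Then
$$\log(f/g)=a_0+a_1\log t+a_2t-t^2/(2K)$$
for some constants $a_i$. The derivative, multiplied by $t$, is a nonzero quadratic. Hence $f-g$ has at most three zeros. It is also negative for large $t$.

The function $f-g$ is orthogonal to $1$, $t$ and $t^2$. Let $t_i$ be its sign changes. Then $(f-g)\prod_i(t-t_i)\le0$, and its integral is negative. Orthogonality therefore forces exactly three sign changes, and gives $\int t^3(f-g)<0$. Consequently
$$\nu_3<k(k+1)(k+2)\theta^3\le(k+1)^3\theta^3=(\nu_2/\nu_1)^3.\qquad\square$$

**Theorem 8.** For MRePU of order $p\ge18$ and all $b\in\mathbb R$, $K>0$,
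$$\frac{4(p+1)}{3p}\,S(b,K)>A(b,K).$$
Consequently, no bias distribution gives a stable or doubly critical point.

**Proof.** Let $T$ be as in Lemma 7, with $N=2p-2$ and $B=1+b$. Divide the difference of the two sides by $\langle t_+^{2p-2}\rangle_{b,K}$. By (2), the claim becomes
$$\Phi:=\frac{\nu_4-2\nu_3+\nu_2}{K}+\frac{m^2\nu_2-2mp\,\nu_1+p^2-4}{3}>0.$$

**Step 1: Moment ratios.** Let $r_j=\nu_{j+1}/\nu_j$. By the Cauchy–Schwarz inequality, $r_0<r_1<r_2<r_3$. Integration by parts gives
$$r_j=B+(2p-2+j)K/r_{j-1},\qquad j=1,2,3.$$
Write $r=r_1$, and define $\delta,\varepsilon>0$ by $r_0=r/(1+\delta)$ and $r_2=r(1+\varepsilon)$. Subtracting consecutive equations eliminates $B$:
$$r^2\varepsilon=K\big(1-(2p-1)\delta\big),\qquad r_2(r_3-r_2)=K(1-2p\varepsilon).\tag{4}$$
Both left sides are positive. Lemma 7 says that $r_0r_2\le r_1^2$. Therefore
$$0<\varepsilon\le\delta<\frac1{2p-1},\qquad \varepsilon<\frac1{2p}.\tag{5}$$

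**Step 2: Reduction to an algebraic inequality.** We have $\nu_1=r/(1+\delta)$ and $\nu_2=r^2/(1+\delta)$. The second equation of (4) gives
$$\nu_4-2\nu_3+\nu_2=\nu_2\left[(r_2-1)^2+K(1-2p\varepsilon)\right].$$
Eliminating $K$ with the first equation of (4), we obtain $(1+\delta)\Phi=\Psi(\delta)$, where
$$\Psi(\delta)=\big(1-(2p-1)\delta\big)\frac{(r(1+\varepsilon)-1)^2}{\varepsilon}+(1-2p\varepsilon)r^2+\frac{(mr-p)^2-4}{3}+\frac{p^2-4}{3}\,\delta.$$
For fixed $r$ and $\varepsilon$, this expression is affine in $\delta$. By (5), it suffices to prove that it is positive at $\delta=1/(2p-1)$ and at $\delta=\varepsilon$. At the first endpoint, dropping nonnegative terms gives
$$\Psi\Big(\frac1{2p-1}\Big)\ge-\frac43+\frac{p^2-4}{3(2p-1)}=\frac{p(p-8)}{3(2p-1)}>0.$$

**Step 3: The endpoint $\delta=\varepsilon$.** Put
$$r=1+y,\qquad w=1-(2p-1)\varepsilon\in(0,1),\qquad P=\frac{p^2-6p-1}{3}.$$
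Then $\Psi(\varepsilon)=q_2y^2+2q_1y+q_0$, with
$$q_2=\frac{w(1+\varepsilon)^2}{\varepsilon}+1-2p\varepsilon+\frac{m^2}3\ \ge\ \frac w\varepsilon+\frac{m^2}3=\frac1\varepsilon+\frac{(p-2)^2}{3},$$
$$0<q_1=w(1+\varepsilon)+1-2p\varepsilon+\frac m3\le\frac{p+7}{3},\qquad q_0=\varepsilon\big(P-(2p-1)\varepsilon\big).$$
For $p\ge18$ we have $P-(2p-1)\varepsilon\ge P-1\ge1$ and $(p-2)^2/3\ge2p-1$. Hence
$$q_0q_2\ge P+\varepsilon\left[\frac{(p-2)^2}{3}\big(P-(2p-1)\varepsilon\big)-(2p-1)\right]\ge P.$$
It follows that
$$q_0q_2-q_1^2\ge P-\frac{(p+7)^2}{9}=\frac29\,(p^2-16p-26).$$
The polynomial $p^2-16p-26$ equals $10$ at $p=18$ and increases thereafter. Thus $\Psi(\varepsilon)>0$ for every $y$. Lemma 4 gives the final assertion. $\square$

### 3.4 Monotone Activations

For monotone activations, a pointwise condition implies the hypothesis of Lemma 4. The resulting inequality is of reverse Poincaré type, in the spirit of Houdré and Kagan (1995). Its proof uses Gaussian covariance interpolation (see Houdré and Pérez-Abreu, 1995).

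**Theorem 9.** Let $\sigma\in C^3(\mathbb R)$ be nondecreasing and non-affine, with $\sigma'''$ polynomially bounded. Suppose that $\sqrt2\,\sigma'\sigma'''\ge\sigma''^2$ everywhere. Then $\sqrt2\,S(b,K)>A(b,K)$ for all $b\in\mathbb R$ and $K>0$. Consequently, for every constant $c$, the activation $\sigma-c$ has no stable or doubly critical point.

**Proof.** Put $f(x)=\sigma(b+\sqrt Kx)$, which satisfies the same hypotheses. Note that $f'''\ge0$. Where $f'>0$, this follows from the assumed inequality. Where $f'=0$, it holds because $f'$ has a minimum there.

Under the standard Gaussian measure, the quantity $K(\sqrt2S-A)=\mathbb E[f^2+\sqrt2ff''-f'^2]$ equals
$$\Big(\mathbb Ef+\tfrac1{\sqrt2}\mathbb Ef''\Big)^2-\tfrac12(\mathbb Ef'')^2+\big(\operatorname{Var}f-\mathbb Ef'^2\big)+\sqrt2\operatorname{Cov}(f,f'').\tag{6}$$

**Step 1: Interpolation.** Let $X$ and $Y_t$ be jointly Gaussian, each standard, with correlation $t\in[0,1]$. For $C^1$ functions $g,h$ with polynomially bounded derivatives,
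$$\frac d{dt}\mathbb E[g(X)h(Y_t)]=\mathbb E[g'(X)h'(Y_t)].$$
Set $\varphi(t)=\mathbb E[f'(X)f'(Y_t)]$ and $\psi(t)=\varphi'(t)=\mathbb E[f''(X)f''(Y_t)]$. Then
$$\operatorname{Var}f-\mathbb Ef'^2=\int_0^1\varphi(t)\,dt-\varphi(1)=-\int_0^1t\,\psi(t)\,dt.$$

**Step 2: Symmetrization.** The pair $(X,Y_t)$ is exchangeable. The arithmetic–geometric mean inequality and the hypothesis therefore give
$$\begin{aligned}\sqrt2\operatorname{Cov}(f,f'')&=\frac1{\sqrt2}\int_0^1\mathbb E\big[f'(X)f'''(Y_t)+f'(Y_t)f'''(X)\big]\,dt\\&\ge\sqrt2\int_0^1\mathbb E\sqrt{(f'f''')(X)\,(f'f''')(Y_t)}\;dt\ \ge\ \int_0^1\psi(t)\,dt.\end{aligned}$$

**Step 3: Strict positivity.** Since $\psi(0)=(\mathbb Ef'')^2$, expression (6) is at least
$$\int_0^1(1-t)\big(\psi(t)-\psi(0)\big)\,dt.$$
If $\alpha_k$ are the orthonormal Hermite coefficients of $f''$, then $\psi(t)-\psi(0)=\sum_{k\ge1}\alpha_k^2t^k$. So the integral is positive unless $f''$ is constant. A monotone function on $\mathbb R$ with constant second derivative is affine, which is excluded.

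The hypotheses do not change when a constant is subtracted from $\sigma$, so Lemma 4 completes the proof. $\square$

## 4. Stable Critical Initialization by a Bias Shift

### 4.1 A Criterion on Three Derivatives

**Theorem 10.** Let $\sigma$ be admissible and smooth near a zero $z_0$, and write $\sigma_k=\sigma^{(k)}(z_0)$. Suppose that $\sigma_1\ne0$ and
$$\gamma:=\frac{\sigma_2^2/\sqrt2-\sigma_1\sigma_3}{\sigma_1^2}>0.$$
Then for every sufficiently small $K_\star>0$ there is a stable critical point $(C_W,\delta_b,K_\star)$, with
$$b=z_0-\frac{(1+\sqrt2)\sigma_2}{2\sigma_1}K_\star+o(K_\star),\qquad \chi_\parallel(K_\star)=1-\gamma K_\star+o(K_\star).$$

**Proof.** By translating the bias and absorbing $\sigma_1^2$ into $C_W$, we may assume $z_0=0$ and $\sigma_1=1$. Parametrize $b$ by $u$ as in Lemma 5. We first find an exact zero of $A(\cdot,K_\star)$ with $u=\sigma_2/\sqrt2+o(1)$.

If $\sigma_2\ne0$, the function $\frac12\sigma_2^2-u^2$ changes sign at $\sigma_2/\sqrt2$. The intermediate value theorem gives the required zero.

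If $\sigma_2=0$, Lemma 5 gives some $u\in(-1,1)$ at which $\langle\sigma\rangle=0$. There $A\ge0$, by the Gaussian Poincaré inequality $\operatorname{Var}\sigma\le K\langle\sigma'^2\rangle$. Since $A<0$ at $u=1$, there is a zero in $(-1,1)$, and (3) forces it to be $o(1)$.

At this zero, set $C_W=1/\langle\sigma'^2\rangle_{b,K_\star}$. Then $\chi_\perp=1$, and $A=0$ says that $F(K_\star)=K_\star$. Finally, (1) and (3) give
$$\chi_\parallel-1=C_WS=(\sigma_3-\sigma_2^2/\sqrt2)K_\star+o(K_\star).\qquad\square$$

For centered Gaussian biases, (3) with $b=0$ puts the small-variance boundary at $\sigma_1\sigma_3=-\frac12\sigma_2^2$. The shift moves it to $\sigma_1\sigma_3=\frac1{\sqrt2}\sigma_2^2$. In particular, Theorem 10 applies to GELU and SiLU, for which $\sigma_3=0\ne\sigma_2$. By Theorem 9, the constant cannot be improved.

**Corollary 11.**

(i) Let $\sigma\in C^3(\mathbb R)$ be nondecreasing, non-affine and smooth where $\sigma'>0$, with $\sigma'''$ polynomially bounded. Then some $\sigma-c$ has a stable critical point if and only if $\sqrt2\,\sigma'\sigma'''<\sigma''^2$ at some point.

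(ii) The activation $z_+^p-c$ has a stable critical point if and only if $c>0$ and $p\le4$.

**Proof.** (i) Necessity is Theorem 9. Suppose the strict inequality holds at $z_0$. Then $\sigma'(z_0)>0$, because $\sigma'(z_0)=0$ would force $\sigma''(z_0)=0$. Apply Theorem 10 with $c=\sigma(z_0)$.

(ii) For $c\le0$ we have $S>0$, so $\chi_\parallel>\chi_\perp$. On $z>0$ we have $\sigma'\sigma'''/\sigma''^2=(p-2)/(p-1)$, which is below $1/\sqrt2$ exactly when $p\le4$. For $c>0$, apply Theorem 10 at $z_0=c^{1/p}$ if $p\le4$, and Theorem 9 if $p\ge5$. $\square$

A network with activation $z_+^p-c$ is an ordinary RePU network with biases $b_i-c\sum_jW_{ij}$. So RePU networks of orders 2, 3 and 4 can be stabilized by correlating each bias with its row of weights.

Theorem 9 also limits the method of Zhang et al. (2022). They seek $f(x)=a_1(\sigma(a_2x+a_3)+a_4)$ satisfying, among other conditions, $\mathbb Ef^2=\mathbb Ef'^2=\mathbb E[\xi f(\xi)f'(\xi)]=1$. A solution gives a doubly critical point of $\sigma+a_4$. Hence none exists for RePU with $p\ge5$.

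### 4.2 Hyperparameter Criteria for MRePU

For MRePU, the constant in Theorem 10 is
$$\gamma_p=2\sqrt2\,p^2-3p(p-1).$$
It is positive exactly when $p<9+6\sqrt2=17.48\ldots$

**Theorem 12.** Let $\sigma$ be MRePU of order $2\le p\le17$.

(i) For every $K_\star>0$ below a constant depending only on $p$, there is a stable critical point $(C_W,\delta_b,K_\star)$ with
$$b=-(1+\sqrt2)\,pK_\star+o(K_\star),\qquad C_W=1+\big((4\sqrt2-3)p^2+3p\big)K_\star+o(K_\star).$$

(ii) At this point, let $\bar K=(1+\gamma_p/(4c_p))K_\star$ and $I=[0,\bar K]$. Then
$$0\le F'\le\rho:=1-\gamma_pK_\star/4\quad\text{on } I.$$
For every $K^{(1)}\in I$, the kernels converge to $K_\star$, and
$$\Lambda_p^{-1}\le\prod_{l=1}^L\chi_\perp(K^{(l)})\le\Lambda_p\quad\text{for all }L,$$
where $\Lambda_p$ depends only on $p$.

(iii) There are doubly critical points with a Gaussian bias law of negative mean.

**Proof.** (i) Apply Theorem 10. The formula for $C_W$ follows from Lemma 5 with $u=\sqrt2\,p+o(1)$.

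(ii) We have $\sigma'^2+\sigma\sigma''=1+6pz+2c_pz^2+O(|z|^3)$ and $I\subset[0,2K_\star]$. Averaging as in Lemma 5 gives, uniformly for $K\in I$,
$$F'(K)=1-\gamma_pK_\star+2c_p(K-K_\star)+o(K_\star).$$
For small $K_\star$ this lies in $[0,\rho]$. So $F$ maps $I$ into itself, $K^{(l)}\to K_\star$, and
$$\sum_{l\ge1}|K^{(l)}-K_\star|\le\frac{K_\star}{1-\rho}=\frac4{\gamma_p}.$$
By (2), $(\sigma'^2)''$ is a piecewise polynomial function. Hence $\chi_\perp'=\frac12C_W\langle(\sigma'^2)''\rangle$ is bounded on $I$ in terms of $p$ alone. For small $K_\star$ this gives $|\log\chi_\perp(K)|\le C|K-K_\star|$ on $I$. Summing over layers proves the claim.

(iii) Apply Lemma 5 with a small variance $v$ in place of $K$. By (3), $S(\cdot,v)$ changes sign, and so has an exact zero, at some $u=\frac32(p-1)+o(1)$. The corresponding bias $b$ is negative. At this zero,
$$A/v=2p^2-\tfrac94(p-1)^2+o(1)>0,$$
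because $\gamma_p>0$. Set $C_W=1/\langle\sigma'^2\rangle_{b,v}$ and $K_\star=C_W\langle\sigma^2\rangle_{b,v}$. Since $A>0$, we have $K_\star<v$. With $\mu=\mathcal N(b,v-K_\star)$, the preactivations have law $\mathcal N(b,v)$. Thus $F(K_\star)=K_\star$ and $\chi_\parallel=\chi_\perp=1$. $\square$

Theorems 8 and 12 together give the threshold.

**Corollary 13.** In the setting of Definition 1, the following are equivalent for MRePU of order $p\ge2$:

(a) A stable critical point exists.

(b) A doubly critical point exists.

(c) $p\le17$.

Theorem 12 gives the following procedure, in which the depth does not appear.

> **Algorithm 1 (Depth-independent MRePU initialization).**
> *Input:* an order $p\le17$, a kernel $K_\star$ small enough for Theorem 12, and a bound $q$ on $\|x\|^2/d$.
>
> 1. Solve $K_\star\langle\sigma'^2\rangle_{b,K_\star}=\langle\sigma^2\rangle_{b,K_\star}$ for $b$ near $-(1+\sqrt2)pK_\star$.
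> 2. Set $C_W=1/\langle\sigma'^2\rangle_{b,K_\star}$ and $s=\sqrt{K_\star/q}$.
> 3. Set every hidden bias to $b$, and draw the weights as in Definition 1.

For an input with $K^{(1)}=K_\star$, both the kernel and the gradient factor are preserved exactly. The tangent kernel recursion used by Kim and Kang, $H^{(l+1)}=K^{(l+1)}+\chi_\perp H^{(l)}$ with $H^{(1)}=K^{(1)}$, then gives $H^{(L)}=LK_\star$ at every rescaled depth $\tau$.

### 4.3 Alternating Layers

The obstruction for $p\ge18$ depends on the layers being identically initialized.

**Proposition 14.** For MRePU of any order $p\ge2$, there are two types of layers, with centered Gaussian weights and Gaussian or constant biases, such that the alternating network has a positive kernel orbit of period two. Over one period, the product of the $\chi_\perp$ is $1$ and the product of the $\chi_\parallel$ is $0$.

**Proof.** By (2), $\sigma'^2+\sigma\sigma''$ is negative at $z=-1/m$ and equals $1$ at $z=0$. So for small $v>0$ there is a $b_1$ with $\langle\sigma'^2+\sigma\sigma''\rangle_{b_1,v}=0$.

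Take $b_2<-1$, and write $g_i=\langle\sigma^2\rangle_{b_i,v}$ and $h_i=\langle\sigma'^2\rangle_{b_i,v}$. Since $\sigma$ vanishes below $-1$, integration by parts gives
$$|1+b_2|\,g_2\le\langle(z-b_2)\sigma^2\rangle_{b_2,v}=2v\langle\sigma\sigma'\rangle_{b_2,v}\le2v\sqrt{g_2h_2}.$$
Thus $h_2/g_2\to\infty$ as $b_2\to-\infty$, and we can arrange $g_1g_2\le v^2h_1h_2$.

Give type 2 the weight variance $C_2=v/g_1$ and the constant bias $b_2$. Give type 1 the weight variance $C_1=g_1/(vh_1h_2)$ and the bias law $\mathcal N(b_1,v-C_1g_2)$, whose variance is nonnegative by our choice of $b_2$. The preactivation laws $\mathcal N(b_1,v)$ and $\mathcal N(b_2,v)$ then follow each other. The product of the $\chi_\perp$ is $C_1C_2h_1h_2=1$, and one factor $\chi_\parallel$ vanishes by the choice of $b_1$. $\square$

No schedule of bias laws does this for RePU. Its identity $\sigma\sigma''=\frac{p-1}{p}\sigma'^2$ holds pointwise, so the ratio $(2p-1)/p$ found by Kim and Kang holds for every $\mu$.

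## 5. Finite-Width Properties of the Initialization

Fix the critical point of Theorem 12(i) and an input $x$. At width $n$, the kernel is the random sequence
$$\hat K_1=K^{(1)},\qquad \hat K_{l+1}=\frac{C_W}{n}\|\sigma(z^{(l)})\|^2.$$
For a direction $e\perp x$ with $s^2\|e\|^2/d=1$, we measure the transverse derivative by
$$J_1=1,\qquad J_{l+1}=\frac{C_W}{n}\big\|\partial_e\,\sigma(z^{(l)})\big\|^2.$$

**Theorem 15.** There are constants $c,C>0$, depending only on $p$ and the chosen critical point, such that the following hold.

(i) Let $K^{(1)}\in I$, and let $L_n$ be the first layer with $\hat K_l\notin I$. With probability tending to one as $n\to\infty$,
$$\exp\big(cn^{1/(p+1)}\big)\le L_n\le\exp\big(Cn^{1/(p+1)}\big).$$

(ii) Let $K^{(1)}=K_\star$. For all $n$, $L$ and $\eta\in(0,1]$,
$$\mathbb P\Big(\max_{l\le L}|J_l-1|>\eta\Big)\le\frac{CL}{n\eta^2}.$$

The ratio $L/n$ in (ii) is the one that controls gradients in critical ReLU networks (Hanin and Nica, 2020).

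**Proof.** Constants may change from line to line. Given $\hat K_l=K$, the next kernel is the mean of $n$ independent copies of $U=C_W\sigma(b+\sqrt K\xi)^2$, and $\mathbb EU=F(K)$.

**Step 1: Lower bound on $L_n$.** By Theorem 12(ii), $F(I)$ lies at some distance $\Delta>0$ from both endpoints of $I$. Since $U\le C(1+\xi^2)^m$, there is a $\kappa>0$ such that
$$\mathbb E\big[(1+U^2)e^{\kappa U^{1/m}}\big]\le C\quad\text{for all }K\in I.$$
Put $\zeta=\kappa n^{1/m-1}$ and $U'=\min(U,n)$, so that $\zeta U'\le\kappa U^{1/m}$. For $y\ge0$ we have $e^y\le1+y+y^2e^y$ and $e^{-y}\le1-y+y^2$. Hence
$$\mathbb Ee^{\zeta U'}\le e^{\zeta F(K)+C\zeta^2},\qquad \mathbb Ee^{-\zeta U}\le e^{-\zeta F(K)+C\zeta^2}.$$
By Chernoff's bound, the probability of leaving $I$ in one step is at most
$$2e^{-n\zeta(\Delta-C\zeta)}+n\,\mathbb P(U>n)\le e^{-c'n^{1/m}}$$
for large $n$. A union bound over layers proves the lower bound with $c=c'/2$.

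**Step 2: Upper bound on $L_n$.** We have $F(0)\ge(1-\rho)K_\star>0$. By Chebyshev's inequality, for large $n$ and from any $K\in I$, the next kernel is at least $F(0)/2$ with probability at least $1/2$.

Suppose that $K\ge F(0)/2$. Since $\sigma(z)\ge z^m$ for $z\ge0$, a single neuron with $\xi\ge Cn^{1/(2m)}$ has $U>n\bar K$. This forces an exit from $I$, and it has probability at least $e^{-C'n^{1/m}}$. Thus every two steps produce an exit with conditional probability at least $\frac12e^{-C'n^{1/m}}$. This proves the upper bound with $C=2C'$.

**Step 3: Recursion for the derivative.** Let $\mathbb E_l$ denote expectation conditional on the weights of the layers before $l$. Conditionally, the pairs $(z_i^{(l)},\partial_ez_i^{(l)})$ are i.i.d. Gaussian. They have mean $(b,0)$, variances $\hat K_l$ and $J_l$, and covariance $R_l$, where
$$R_1=0,\qquad R_{l+1}=\frac{C_W}{n}\sum_i(\sigma\sigma')(z_i^{(l)})\,\partial_ez_i^{(l)}.$$
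Put $X_l=\hat K_l-K_\star$. Gaussian integration by parts gives
$$\mathbb E_lX_{l+1}=F(\hat K_l)-K_\star,\qquad \mathbb E_lR_{l+1}=\chi_\parallel(\hat K_l)R_l,$$
$$\mathbb E_lJ_{l+1}=\chi_\perp(\hat K_l)J_l+C_W\langle(\sigma'^2)''\rangle_{b,\hat K_l}R_l^2.\tag{7}$$

Let $N$ be the first layer at which $\hat K_l\notin[K_\star/2,\bar K]$ or $J_l\notin[1/2,2]$. On $\{l<N\}$, each of $X_{l+1}$, $R_{l+1}$ and $J_{l+1}$ is conditionally a mean of $n$ i.i.d. variables with uniformly bounded fourth moments. Their centered conditional $L^4$ norms are therefore $O(n^{-1/2})$.

The numbers $E_l=\mathbb E[(X_l^2+R_l^2)\mathbf 1_{l\le N}]$ thus satisfy $E_1=0$ and $E_{l+1}\le\rho^2E_l+C/n$. Hence
$$E_l\le C/n\quad\text{for all }l.\tag{8}$$

**Step 4: Removing the linear drift.** Define
$$\lambda=\chi_\parallel(K_\star),\qquad a=\chi_\perp'(K_\star),\qquad \theta=\frac a{1-\lambda},\qquad Y_l=J_l(1+\theta X_l).$$
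Both $F$ and $\chi_\perp$ are smooth on $[K_\star/2,\bar K]$. On $\{l<N\}$, equation (7) and the $L^4$ bounds give
$$\mathbb E_lY_{l+1}=J_l\big(1+(a+\theta\lambda)X_l\big)+O(X_l^2+R_l^2+1/n)=Y_l+O(X_l^2+R_l^2+1/n).$$
They also show that the conditional variance of $Y_{l+1}$ is $O(1/n)$.

For $l\le L$, the stopped process $Y_{\min(l,N)}-1$ is therefore the sum of two terms. One is a martingale of variance $O(L/n)$. The other is a drift whose expected total variation is $O(L/n)$, by (8). Doob's and Markov's inequalities, together with (8), give for $\eta'\in(0,1]$
$$\mathbb P\Big(\max_{l\le\min(L,N)}\max\big(|Y_l-1|,|X_l|\big)>\eta'\Big)\le\frac{CL}{n\eta'^2}.$$

Take $\eta'$ to be a sufficiently small constant multiple of $\eta$. On the complementary event, every $l\le\min(L,N)$ satisfies $\hat K_l\in[K_\star/2,\bar K]$ and
$$|J_l-1|\le2(1+|\theta|)\eta'\le\eta/2.$$
This forces $N>L$ and proves (ii). $\square$

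## 6. Conclusion

Under centered Gaussian initialization, controlling both susceptibilities forces an MRePU network to use a kernel of order $1/L$. For orders 2 to 17, a constant negative bias removes this restriction. The kernel then converges to a positive fixed point, and the gradient factor stays bounded above and below at every depth. For orders 18 and higher, no bias distribution shared by all layers gives a stable critical point, although two alternating types of layers do. The threshold comes from the constant $1/\sqrt2$, which also characterizes the smooth monotone activations that can be stabilized by shifts.

The impossibility results assume centered Gaussian weights and no normalization layers. The positive results concern initialization, and their constants, including the admissible size of $K_\star$, are not made explicit. We have not tested whether the depth-independent kernel narrows the accuracy gap reported by Kim and Kang.

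## References

A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 376, 2020.

S. Hayou, A. Doucet, and J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

C. Houdré and A. Kagan. Variance inequalities for functions of Gaussian variables. *Journal of Theoretical Probability*, 8, 1995.

C. Houdré and V. Pérez-Abreu. Covariance identities and inequalities for functionals on Wiener and Poisson spaces. *Annals of Probability*, 23, 1995.

S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13, 1963.

T. Kim and M. Kang. Why rectified power unit networks fail and how to improve it: An effective field theory perspective. arXiv:2408.02697, 2024.

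O. Lesser and D. Chowdhury. Competing nonlinearities, criticality, and order-to-chaos transition in deep networks. arXiv:2605.05294, 2026.

B. Li, S. Tang, and H. Yu. PowerNet: Efficient representations of polynomials and smooth functions by deep neural networks with rectified power units. *Journal of Mathematical Study*, 53, 2020.

M. B. Li, M. Nica, and D. M. Roy. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. *NeurIPS*, 2022.

J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

I. Price et al. Deep neural network initialization with sparsity inducing activations. arXiv:2402.16184, 2024.

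D. A. Roberts, S. Yaida, and B. Hanin. *The Principles of Deep Learning Theory*. Cambridge University Press, 2022.

S. S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.

J. Segura. Uniform (very) sharp bounds for ratios of parabolic cylinder functions. *Studies in Applied Mathematics*, 147, 2021.

G. Zhang, A. Botev, and J. Martens. Deep learning without shortcuts: Shaping the kernel with tailored rectifiers. *ICLR*, 2022.
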